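# k-Seq: A Short Proof of Near-Optimal Draft Selection via Two Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding with several drafts needs a rule that turns $k$ samples from a small model into one sample from a large model, reusing a draft as often as possible. The main theorem of SpecTr (Sun et al., 2023) says that a sequential rule, k-Seq, is exact, is cheap to compute, and attains a $1-1/e$ fraction of the optimal acceptance probability. We give a simpler proof. We exhibit two events, each of which forces k-Seq to accept. Their probabilities add up to at least the optimum, and they are negatively correlated. The AM–GM inequality for two numbers then finishes the argument. The proof needs no auxiliary lemma, and it raises the constant from $1-1/e$ to $3/4$ for the same algorithm.

## 1 Introduction

A language model ordinarily needs one serial call for each token it generates. Speculative decoding [2, 8] saves calls by letting a cheap model propose tokens, which the large model checks in parallel. Sun, Suresh, Ro, Beirami, Jain and Yu [10] allowed $k$ proposals for each position and cast the choice among them as an optimal transport problem. The resulting linear program has size exponential in $k$. Their main theorem [10, Theorem 1] shows that a rejection rule with a single parameter comes within a constant factor of its value. This note proves that theorem in full by a simpler route.

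**Notations.** The vocabulary $\Omega$ is finite. The draft distribution is $p$, the target distribution is $q$, and $p^{\otimes k}$ is the law of $k\ge 1$ independent samples from $p$. We write $\mathrm{Ber}(b)$ for the distribution on $\{0,1\}$ with mean $b$, and $U(d)$ for the uniform distribution on $\{1,\dots,d\}$.

## 2 Previous works and the original analysis

The proof in [10] bounds the optimal acceptance probability $\alpha_k$ one token at a time:
$$
\alpha_k\le \sum_{x\in\Omega}\min\{q(x),\,1-(1-p(x))^k\}. \tag{1}
$$
It reaches this bound from the algorithm's side through four estimates:

1. The algorithm's parameter is replaced by its largest possible value, $k$.
2. The monotonicity of $t\mapsto (1-(1-t)^k)/(kt)$ turns the acceptance probability into a sum over tokens.
3. Bernoulli's inequality compares that sum with (1).
4. The bound $(1-1/k)^k\le 1/e$ gives the constant.

Later work determined the optimum exactly:
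$$
\alpha_k=\min_{H\subseteq\Omega}\big\{q(H)+1-p(H)^k\big\}. \tag{2}
$$
This is due to Khisti et al. [7] for $k=2$ and to Hu et al. [6] for all $k$. Hu et al. also showed that a minimizer can be found by sorting tokens by likelihood ratio. Ahn et al. [1] designed improved transport plans, Thomas and Pal [12] approximate the optimal plan by convex minimization, and Chen et al. [3] found the best sequential rule. We are not aware of another proof of the approximation guarantee for k-Seq, or of a better constant for it.

## 3 Our contributions

The original analysis suggests two questions.

- Can the guarantee be proved without estimating $k$-th powers?
- Does the factor $1-1/e$ come from the algorithm or from its analysis?

One argument answers both. We split the vocabulary at the algorithm's own threshold. A union bound over two events takes the place of (1). The four estimates are replaced by the independence of the unexamined drafts and the inequality $uv\le((u+v)/2)^2$. The constant becomes $3/4$ (Section 5). No comparison with (1) can give a constant above $1-1/e$ (Appendix B), so the argument is not a rearrangement of the original one.

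Several ingredients are not ours. The arguments for validity and running time are those of [10], condensed. The union bound is the easy direction of (2), and it also follows from [10, Lemma 3]; we prove it directly. Splitting a benchmark at the threshold of a stopping rule is familiar from prophet inequalities [9]. The last inequality is the one Goemans and Williamson [5] use for clauses with two literals. What we add is the observation that the two terms of the union bound are the probabilities of negatively correlated events in a single run of k-Seq.

## 4 Draft selection and optimal transport

We use the formulation of [10].

**Definition 1 (Valid transport plan).** A valid transport plan from $p^{\otimes k}$ to $q$ is a joint law $\pi$ of $(X_1,\dots,X_k,Y)$ under which $(X_1,\dots,X_k)\sim p^{\otimes k}$ and $Y\sim q$.

**Definition 2 (Acceptance probability).** The acceptance probability of $\pi$ is
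$$
\alpha(\pi)=\Pr_\pi\big(Y\in\{X_1,\dots,X_k\}\big).
$$
Its maximum over valid plans is denoted by $\alpha_k=\alpha_k(p,q)$.

For $k=1$ this is the classical maximal coupling problem [4].

## 5 The guarantee for $k$-sequential selection

For $\rho\ge1$, put
$$
\beta=\beta(\rho)=\sum_{x\in\Omega}\min\{p(x),q(x)/\rho\},
\qquad
p_{\rm acc}=1-(1-\beta)^k .
$$

> **Algorithm 1: k-Seq [10].**
>
> **Input:** distributions $p,q$, independent drafts $X_1,\dots,X_k\sim p$, and $\rho\ge1$.
>
> 1. For $i=1,\dots,k$: draw a fresh uniform $\eta_i\in(0,1)$. If $\eta_i\le\min\{1,\,q(X_i)/(\rho\,p(X_i))\}$, return $Y=X_i$.
> 2. If the loop returned nothing, return a sample $Y$ from
> $$p^{\rm res}(x)=\frac{q(x)-\min\{p(x),q(x)/\rho\}\,p_{\rm acc}/\beta}{1-p_{\rm acc}}.$$

Each test succeeds with probability $\beta$, so the loop returns a draft with probability $p_{\rm acc}$. If $p_{\rm acc}=1$, Step 2 is not needed. If $\beta=0$, we take $p^{\rm res}=q$. Let $\pi_\rho$ be the joint law of the drafts and the output.

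**Theorem 1.** *The equation*
$$
1-(1-\beta(\rho))^k=\rho\,\beta(\rho) \tag{3}
$$
*has a solution $\rho^*\in[1,k]$, which is unique unless $p$ and $q$ have disjoint supports. It can be found to accuracy $\delta$ in time $O(|\Omega|\log((k-1)/\delta))$. For every $\rho\ge\rho^*$, the law $\pi_\rho$ is a valid transport plan from $p^{\otimes k}$ to $q$. At $\rho=\rho^*$,*
$$
\alpha(\pi_{\rho^*})\;\ge\;p_{\rm acc}\;\ge\;\alpha_k-\frac{\alpha_k^2}{4}\;\ge\;\frac34\,\alpha_k .
$$

Since $3/4>1-1/e$, this contains every assertion of [10, Theorem 1]. The complete proof is in Appendix A.1.

The idea is as follows. Call a token $x$ *light* if $q(x)\le\rho^*p(x)$, and *heavy* otherwise. Any plan can accept only if its output is light or one of its drafts is heavy. The loop of k-Seq uses each of these opportunities fully: it returns light tokens as often as $q$ permits, and it always returns a draft when a heavy one is present. It can fall short only because the two events overlap, and independence limits the overlap.

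## 6 Application to autoregressive sampling

This section is not needed for Theorem 1. It records how token-level validity passes to sequences.

Let $\mathcal M_s$ and $\mathcal M_b$ be the small and large models. SpecTr starts from a context $c$ and $K\ge1$ independent drafts of length $L$ from $\mathcal M_s(\cdot\mid c)$. If $L=0$, it outputs one sample from $\mathcal M_b(\cdot\mid c)$ and stops. Otherwise it applies a valid plan to the first tokens of the drafts, with target $\mathcal M_b(\cdot\mid c)$, and outputs the result $Y$. If no draft begins with $Y$, it stops. If some do, it recurses on their tails with context $(c,Y)$. Let $\tau$ be the number of tokens output.

Theorem 2 of [10] states that the output follows $\mathcal M_b$ conditionally on $\tau$. That wording needs a correction. With $K=L=1$, $p=\mathrm{Ber}(1)$ and $q=\mathrm{Ber}(1/2)$, the event $\tau=1$ forces $Y=0$. The intended guarantee holds in the following form, which is the one used in later work [11].

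**Proposition 2.** *Extend the output to $L+1$ tokens by sampling from $\mathcal M_b$. The extended sequence has the law of $L+1$ tokens generated by $\mathcal M_b$ from context $c$.*

The standard induction is given in Appendix A.2.

## A Analysis of k-Seq and SpecTr

### A.1 Proof of Theorem 1

If $p$ and $q$ have disjoint supports, then $\beta=\alpha_k=0$, every $\rho$ solves (3), and the algorithm samples from $q$. So assume that the supports meet. Then $\beta(\rho)>0$ for all $\rho$.

**Computing $\rho^*$.** The left side of (3) is continuous and nonincreasing in $\rho$. The right side equals $\sum_x\min\{\rho p(x),q(x)\}$, so it is continuous and nondecreasing. The left side is the probability of a union of $k$ events of probability $\beta$, so it lies between $\beta$ and $k\beta$. Hence the two sides meet in $[1,k]$. By monotonicity, two solutions would share the values of both sides, hence of $\beta$ and $\rho\beta$, and so would be equal. Bisection on $[1,k]$ takes $\lceil\log_2((k-1)/\delta)\rceil$ steps of cost $O(|\Omega|)$, or none if $k-1\le\delta$.

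**Validity.** Let $\rho\ge\rho^*$, so that $p_{\rm acc}\le\rho\beta$. The loop reaches round $i$ with probability $(1-\beta)^{i-1}$. Therefore
$$
\begin{aligned}
\Pr(\text{the loop returns }x)
&=\sum_{i=1}^{k}(1-\beta)^{i-1}\min\{p(x),q(x)/\rho\}\\
&=\frac{p_{\rm acc}}{\rho\beta}\,\min\{\rho p(x),q(x)\}\;\le\;q(x).
\end{aligned}
\tag{4}
$$
The shortfalls in this inequality sum to $1-p_{\rm acc}$, and they are the numerators of $p^{\rm res}$. Step 2 thus supplies exactly the missing mass, and $Y\sim q$.

**Approximation guarantee.** Let $\rho=\rho^*$. Call $x$ *light* if $q(x)\le\rho p(x)$, and *heavy* otherwise. Consider the events
$$
A=\{\text{the loop returns a light token}\},\qquad
B=\{\text{at least one of }X_1,\dots,X_k\text{ is heavy}\},
$$
with probabilities $a$ and $b$. A heavy draft is never rejected, so the loop returns a draft whenever $A\cup B$ occurs.

Since $p_{\rm acc}=\rho\beta$, equation (4) shows that $a$ is the total $q$-mass of the light tokens. Under any valid plan, $Y\in\{X_1,\dots,X_k\}$ implies that $Y$ is light or some draft is heavy. Hence
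$$
\alpha_k\le a+b. \tag{5}
$$

Suppose the loop returns a light token in round $i$. Then $X_1,\dots,X_i$ are all light, because the earlier drafts were rejected. The later drafts are independent of the first $i$ rounds, so the conditional probability that one of them is heavy is at most $b$. Summing over $i$ gives
$$
\Pr(A\cap B)\le ab. \tag{6}
$$

By (6), AM–GM and (5), in that order,
$$
1-p_{\rm acc}\;\le\;1-\Pr(A\cup B)\;\le\;(1-a)(1-b)\;\le\;\Big(1-\frac{a+b}{2}\Big)^{2}\;\le\;\Big(1-\frac{\alpha_k}{2}\Big)^{2}.
$$
As $\alpha_k\le1$, we conclude that $\alpha(\pi_{\rho^*})\ge p_{\rm acc}\ge\alpha_k-\alpha_k^2/4\ge\frac34\alpha_k$. $\qquad\blacksquare$

*Remark.* The proof in [10] gives the $k$-dependent factor $1-(1-1/k)^k$, and this is recovered too. For $k\ge2$ that factor is at most $3/4$. For $k=1$ the events $A$ and $B$ are disjoint, so (5) gives the factor $1$.

### A.2 Proof of Proposition 2

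We induct on $L$, for all contexts and all $K\ge1$. The case $L=0$ holds by definition.

For $L\ge1$, validity gives $Y\sim\mathcal M_b(\cdot\mid c)$. The plan uses only the first tokens of the drafts and fresh randomness. So, conditionally on those tokens and on $Y$, the tails of the drafts beginning with $Y$ are independent samples from $\mathcal M_s(\cdot\mid c,Y)$. If there is at least one such draft, the remaining $L$ tokens follow $\mathcal M_b(\cdot\mid c,Y)$ by induction. If there is none, they follow it by the definition of the extension. $\qquad\blacksquare$

## B Comparison of the bounds on simple examples

**Uniform distributions.** Let $p=U(kd)$ and $q=U(d)$. Acceptance requires a draft in $\{1,\dots,d\}$, so every valid plan has $\alpha(\pi)\le1-(1-1/k)^k$. On the other hand, the right side of (1) equals $d\big(1-(1-\frac1{kd})^k\big)$, which tends to $1$ as $d\to\infty$. Letting $k\to\infty$ shows that no algorithm can guarantee more than a $1-1/e$ fraction of the right side of (1).

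**Bernoulli distributions.** Let $k=2$, $p=\mathrm{Ber}(1/3)$ and $q=\mathrm{Ber}(5/9)$. The plan $Y=\max\{X_1,X_2\}$ is valid, so $\alpha_2=1$. Equation (3) holds at $\rho^*=4/3$, where $\beta=2/3$ and $p_{\rm acc}=8/9$. Step 2 is reached only when both drafts are $0$, and it always returns $1$. Thus $\alpha(\pi_{\rho^*})=8/9$. The best universal constant for k-Seq therefore lies between $3/4$ and $8/9$; we do not claim that $3/4$ is sharp.
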